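# Proximal Oracles Accelerate Finite Sums in Every Norm, and Gradient Oracles Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sums of $n$ functions that are smooth and strongly convex, with condition number $\kappa$, in an arbitrary norm. We give a simple method that reaches relative accuracy $\epsilon$ with $O((n+\sqrt{n\kappa})\log(\kappa/\epsilon))$ calls to the ordinary proximal operators of the terms. This is the optimal Euclidean rate. The constant depends on neither the norm nor the dimension, and the method is never told the norm. We also construct a norm in which every randomized gradient method, even one designed for that norm, needs $\Omega(\kappa\log(1/\epsilon))$ calls. Thus Nesterov's $\sqrt\kappa$ rate does not extend to general norms, and two oracles that are equally powerful for Euclidean finite sums are in general separated quadratically in $\kappa$.

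## Introduction

Consider the minimization over $\mathbb R^d$ of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

Write $D_\phi(x,u)=\phi(x)-\phi(u)-\langle\nabla\phi(u),x-u\rangle$. We assume that each term is differentiable, $\mu$-strongly convex and $L$-smooth in some norm $\|\cdot\|$:

$$\frac\mu2\|x-u\|^2\le D_{f_i}(x,u)\le\frac L2\|x-u\|^2\qquad\text{for all }x,u. \tag{1}$$

The condition number is $\kappa=L/\mu$.

When the norm is Euclidean, SAGA (Defazio et al., 2014) needs $O((n+\kappa)\log(1/\epsilon))$ gradients. Defazio (2016) replaced its gradient step by a proximal step and obtained Point-SAGA, with rate $O((n+\sqrt{n\kappa})\log(1/\epsilon))$. He conjectured that this is optimal for the proximal oracle, and Woodworth and Srebro (2016) confirmed it. Gradient methods with momentum attain the same rate (Lan and Zhou, 2018; Allen-Zhu, 2017). So for Euclidean sums of at least two terms, proximal operators give no worst-case advantage over gradients.

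We show that this equality depends on Euclidean geometry. In a general norm the rate of Point-SAGA remains attainable with proximal operators, while no gradient method can improve on the factor $n+\kappa$ of SAGA. The lower bound holds already for a single function. There it shows that steepest descent is optimal, up to a constant, in the worst case over norms.

## 1 Algorithm

Let $|\cdot|$ be the standard Euclidean norm, and let

$$\mathrm{prox}_i^\lambda(v)=\arg\min_w\Big\{\lambda f_i(w)+\tfrac12|w-v|^2\Big\}.$$

Our method uses this operator at the two ends of the range of $\lambda$:

$$\nabla f_i(v)=\lim_{\lambda\to0}\frac{v-\mathrm{prox}_i^\lambda(v)}{\lambda},\qquad \nabla f_i^*(g)=\lim_{\lambda\to\infty}\mathrm{prox}_i^\lambda(\lambda g).$$

Here $f_i^*$ is the Fenchel conjugate, so $\nabla f_i^*(g)$ minimizes $f_i-\langle g,\cdot\rangle$. We count an evaluation of either map as one call. Section 4 shows that finite values of $\lambda$ suffice, with the same number of calls.

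> **Algorithm 1**
>
> The inputs are a point $x^0$ and a step size $\gamma>0$. Put $q=\frac n{n+1}$, $\tau=\frac{\gamma}{\gamma+1-q^2}$ and $g_i^0=\nabla f_i(x^0)$.
>
> Epoch $k+1$ starts from $x=x^k$ and $g_i=g_i^k$:
>
> 1. Compute $y_i=\nabla f_i(x)$ and $z_i=\nabla f_i^*(g_i)$ for all $i$, and their means $\bar y,\bar z$.
> 2. Draw $N\ge1$ with $\Pr(N=t)=(1-q)q^{t-1}$. Set $u^0=x$ and $p^0=0$.
> 3. For $t=0,\dots,N-1$, draw a uniform index $j$ and set
>
> $$a^t=\nabla f_j^*(g_j+p^t)-z_j,\qquad b^t=\nabla f_j(u^t)-y_j,$$
>
> $$u^{t+1}=\frac{qu^t+(1-q)x+\gamma(\bar z+a^t/q)}{1+\gamma},\qquad p^{t+1}=qp^t-\gamma(\bar y+b^t/q).$$
>
> 4. Set $x^{k+1}=u^N$ and $g_i^{k+1}=(1-\tau)(g_i+p^N)+\tau\nabla f_i(u^N)$ for all $i$.

An epoch takes $O(n)$ calls in expectation. With $\gamma=1/(3\sqrt{n\kappa})$, we prove that

$$E[f(x^k)-f(x^*)]\le2\sqrt\kappa\,\Big(1+\tfrac16\sqrt{n/\kappa}\Big)^{-k}\,[f(x^0)-f(x^*)],$$

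where $x^*$ is the minimizer. For $n\gg\kappa$, the bound shrinks by a factor of order $\sqrt{\kappa/n}$ in each epoch.

The algorithm combines points only with points, and gradients only with gradients. It is therefore affine invariant, and $\kappa$ may be measured in whichever norm makes it smallest. For twice differentiable terms, this best value is the least $\kappa$ such that

$$\nabla^2f_i(x)\preceq\kappa\,\nabla^2f_j(u)\qquad\text{for all }i,j,x,u. \tag{2}$$

For example, let each term be a sum of losses of linear predictors over one block of data, with second derivatives of the losses in $[c,1]$. If the Gram matrices of the blocks are positive definite and within a factor $\chi$ of one another, then $\kappa\le\chi/c$, however ill conditioned those matrices are. Section 4 removes the need to know $\kappa$.

## 2 Relation to other approaches

A Point-SAGA step subtracts a multiple of a gradient estimate from the current point. This identifies gradients with points through an inner product, and the analysis expands squared distances in that inner product. Algorithm 1 uses the maps $\nabla f_i^*$ to turn gradients into points. It can be viewed as a randomized discretization of

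$$\dot x=\frac1n\sum_i\nabla f_i^*(g_i)-x,\qquad \dot g_i=\nabla f_i(x)-\nabla f(x)-g_i .$$

Several ingredients come from earlier work. Averaging the minimizers of tilted terms is the basic step of DANE (Shamir et al., 2014). Using a conjugate as kinetic energy, to obtain affine invariant dynamics, is the idea of Hamiltonian descent (Maddison et al., 2018; O'Donoghue and Maddison, 2019). Our estimators are adapted from SVRG (Johnson and Zhang, 2013), with geometric epoch lengths as in Lei and Jordan (2017). The pull towards the start of the epoch, and its use to absorb variance, follow Carmon et al. (2019) and Alacaoglu and Malitsky (2022). In the Euclidean case, a faster per-epoch rate for $n\gg\kappa$ was found by Hannah et al. (2018).

### Acceleration in non-Euclidean norms

Accelerated mirror methods pay a factor that depends on the norm, of order $\sqrt d$ for $\ell_\infty$ (see d'Aspremont et al., 2018). This factor disappears when the strong convexity is carried by one explicit term that can be minimized at every step (Lan and Zhou, 2018; Diakonikolas and Guzmán, 2024). Under (1) we can give that role to $f_1/n$. This discards the strong convexity of the other terms and costs $O(n\sqrt\kappa)$ calls, up to logarithms. Alternatively, we can pass to a Euclidean norm with condition number $\kappa^2$ (Proposition 2), which costs $O(n+\sqrt n\,\kappa)$. These are the best earlier dimension-free bounds that we know. At $n=\kappa$ both are $n^{3/2}$, while ours is $n$.

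For Euclidean problems on a ball, with $n\ge2$ and $\kappa/n$ above a constant, Woodworth and Srebro (2016) prove a lower bound of order $n+\sqrt{n\kappa}\log(\sqrt{n/\kappa}/\epsilon)$ for small $\epsilon$. It covers randomized methods that use both gradients and proximal operators. Our upper bound matches it up to the argument of the logarithm.

Acceleration is known to fail in $\ell_\infty$ without strong convexity (Guzmán and Nemirovski, 2015). It also fails when smoothness is measured relative to a Bregman kernel (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026). Those results do not cover (1), where a single norm bounds the curvature on both sides.

| Oracle | Euclidean norm | Any norm, earlier | Any norm, this paper |
|---|---|---|---|
| Gradient | $\Theta(n+\sqrt{n\kappa})$ | $\Omega(n+\sqrt{n\kappa})$, $O(n+\sqrt n\,\kappa)$ | $\Omega(n+\kappa)$ |
| Proximal | $\Theta(n+\sqrt{n\kappa})$ | $O(\min\{n\sqrt\kappa,\ n+\sqrt n\,\kappa\})$ | $O(n+\sqrt{n\kappa})$ |

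*Table 1: Worst-case number of calls for $n\ge2$, with logarithms omitted.*

## 3 Theory

### 3.1 Conjugate bounds

We need two standard facts, which are proved in Appendix B. The dual norm is denoted $\|\cdot\|_*$.

**Proposition 1 (Conjugation preserves the condition number).** *If $\phi$ satisfies (1), then $\nabla\phi^*$ is the inverse of $\nabla\phi$, and*

$$D_\phi(x,u)=D_{\phi^*}(\nabla\phi(u),\nabla\phi(x)),\qquad \frac1{2L}\|g-y\|_*^2\le D_{\phi^*}(g,y)\le\frac1{2\mu}\|g-y\|_*^2 .$$

**Proposition 2 (Choice of norm).**

*(a) Suppose the terms are $C^2$ with positive definite Hessians. Then (1) holds in some norm with $L/\mu=\kappa$ if and only if (2) holds.*

*(b) Fix $\|\cdot\|$, $L$ and $\mu$. There is a Euclidean norm in which all functions satisfying (1) have common constants with ratio $\kappa^2$.*

### 3.2 Notation

Let $g_i^*=\nabla f_i(x^*)$, so that $\sum_ig_i^*=0$. Our Lyapunov function is

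$$T^k=f(x^k)-f(x^*)+\frac1n\sum_{i=1}^nD_{f_i^*}(g_i^k,g_i^*).$$

Suppose we replace $f_i$ by $v\mapsto D_{f_i}(x^*+v,x^*)$. This subtracts $x^*$ from $x,u^t,z_i$ and subtracts $g_i^*$ from $g_i,y_i$. It leaves $a^t,b^t,p^t,\bar y$ and $T^k$ unchanged. In analyzing an epoch we may therefore assume

$$x^*=0,\qquad g_i^*=0,\qquad f_i(0)=f_i^*(0)=0,\qquad f_i\ge0,\qquad f_i^*\ge0 .$$

We condition on the state $(x,g_1,\dots,g_n)$ at the start of the epoch. We regard the inner loop as running forever, independently of $N$.

| Notation | Definition | Relation |
|---|---|---|
| $H(p)$ | $\frac1n\sum_if_i^*(g_i+p)$ | $\frac1\mu$-smooth in the dual norm |
| $F(u,p)$ | $f(u)+H(p)$ | $F\ge0$ and $F(x,0)=T^k$ |
| $E_t$ | Expectation over the index at step $t$ | Earlier indices are fixed |
| $Y^t$ | $\nabla f(u^t)$ | $E_tb^t=Y^t-\bar y$ |
| $Z^t$ | $\nabla H(p^t)$ | $E_ta^t=Z^t-\bar z$ |
| $(\hat u^t,\hat p^t)$ | $(u^t+\gamma a^t/q^2,\ p^t-\gamma b^t/q^2)$ | $(\hat u^0,\hat p^0)=(x,0)$ |
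| $F^t,\ \hat F^t$ | $F(u^t,p^t),\ F(\hat u^t,\hat p^t)$ | $\hat F^0=T^k$ |
| $D^t$ | $D_F((x,0),(u^t,p^t))$ | $D^t\ge0$ |

*Table 2: Notation for one epoch.*

**Lemma 3 (Variance bound).** *At every inner step,*

$$E_t\Big[\frac L2\|a^t\|^2+\frac1{2\mu}\|b^t\|_*^2\Big]\le\kappa D^t .$$

*Proof.* By definition,

$$D^t=\frac1n\sum_i\big[D_{f_i}(x,u^t)+D_{f_i^*}(g_i,g_i+p^t)\big].$$

By Proposition 1, the first term in brackets is at least $\frac1{2L}\|\nabla f_i(u^t)-y_i\|_*^2$. The second equals $D_{f_i}(\nabla f_i^*(g_i+p^t),z_i)$, so it is at least $\frac\mu2\|\nabla f_i^*(g_i+p^t)-z_i\|^2$. Multiply by $\kappa=L/\mu$. ∎

### 3.3 Main result

**Theorem 4 (Contraction over one epoch).** *Suppose (1) holds in some norm, and $\gamma\le1/(3\sqrt{n\kappa})$. Then, conditionally on $x^k$ and the $g_i^k$,*

$$E[T^{k+1}]\le(1-\tau)\,T^k\le\frac{T^k}{1+n\gamma/2}.$$

*Proof.* For $t\ge1$, the updates can be written as

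$$q\hat u^{t-1}+(1-q)x-u^t=\gamma(u^t-\bar z),\qquad q\hat p^{t-1}-p^t=\gamma\bar y .$$

Linearize the convex function $F$ at $(u^t,p^t)$. Evaluate at $(\hat u^{t-1},\hat p^{t-1})$ with weight $q$, and at $(x,0)$ with weight $1-q$, keeping the remainder $D^t$ of the second evaluation. This gives

$$q\hat F^{t-1}+(1-q)T^k\ge F^t+\gamma\langle Y^t,u^t\rangle+\gamma C^t+(1-q)D^t, \tag{3}$$

where $C^t=\langle\bar y,Z^t\rangle-\langle Y^t,\bar z\rangle$.

Next apply the smoothness of $f$ and $H$ at the same point, followed by Lemma 3:

$$\begin{aligned}
q^2E_t\hat F^t&\le q^2F^t+\gamma\langle Y^t,Z^t-\bar z\rangle-\gamma\langle Y^t-\bar y,Z^t\rangle+\frac{\gamma^2}{q^2}E_t\Big[\frac L2\|a^t\|^2+\frac1{2\mu}\|b^t\|_*^2\Big]\\
&\le q^2F^t+\gamma C^t+\frac{\gamma^2\kappa}{q^2}D^t .
\end{aligned} \tag{4}$$

The step size satisfies

$$\gamma^2\kappa\le\frac1{9n}\le\frac{n^2}{(n+1)^3}=q^2(1-q).$$

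When we combine (3) and (4), the terms $C^t$ therefore cancel and the terms $D^t$ can be dropped:

$$(1-q^2)F^t+\gamma\langle Y^t,u^t\rangle\le q\hat F^{t-1}-q^2E_t\hat F^t+(1-q)T^k . \tag{5}$$

The left side is nonnegative, since $\langle Y^t,u^t\rangle\ge f(u^t)\ge0$.

Multiply (5) by $\Pr(N=t)=(1-q)q^{t-1}$, take expectations, and sum over $1\le t\le M$. The terms in $\hat F$ telescope, and the last can be dropped because $\hat F^M\ge0$. Letting $M\to\infty$ gives

$$E\big[(1-q^2)F^N+\gamma\langle Y^N,u^N\rangle\big]\le(1-q)q\,T^k+(1-q)T^k=(1-q^2)T^k .$$

Dividing by $\gamma+1-q^2$ yields

$$E\big[(1-\tau)F^N+\tau\langle Y^N,u^N\rangle\big]\le(1-\tau)T^k. \tag{6}$$

It remains to account for the table update. We use convexity of $f_i^*$ and the identity $f_i^*(\nabla f_i(u))=\langle\nabla f_i(u),u\rangle-f_i(u)$:

$$\begin{aligned}
T^{k+1}&\le f(u^N)+(1-\tau)H(p^N)+\tau\big(\langle Y^N,u^N\rangle-f(u^N)\big)\\
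&=(1-\tau)F^N+\tau\langle Y^N,u^N\rangle .
\end{aligned}$$

With (6), this proves the first inequality. The second follows from $(1-\tau)^{-1}=1+\gamma/(1-q^2)$ and $1-q^2\le2/n$. ∎

**Corollary 5 (Accelerated rate in every norm).** *Let $\Delta=f(x^0)-f(x^*)$. Under the assumptions of Theorem 4,*

$$E[f(x^k)-f(x^*)]\le2\sqrt\kappa\,(1+n\gamma/2)^{-k}\Delta .$$

*For $\gamma=1/(3\sqrt{n\kappa})$ and $\epsilon\le1/2$, expected error $\epsilon\Delta$ is reached with $O((n+\sqrt{n\kappa})\log(\kappa/\epsilon))$ expected calls. The implied constant is absolute.*

*Proof.* By Proposition 1 and (1),

$$T^0=D_f(x^0,x^*)+D_f(x^*,x^0)=\langle\nabla f(x^0),x^0-x^*\rangle\le\sqrt{2L\Delta}\,\sqrt{2\Delta/\mu}.$$

Iterate Theorem 4 and use $f(x^k)-f(x^*)\le T^k$. For the number of calls, use $1/\log(1+s)\le1+1/s$ with $s=\frac16\sqrt{n/\kappa}$. ∎

### 3.4 Lower bound for gradient methods

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. This includes values, gradients and any higher derivatives that exist.

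**Theorem 6 (No acceleration from local information).** *Let $\kappa\ge160$ and $0<\epsilon\le1/75$, and put*

$$m=\Big\lfloor\frac\kappa{160}\log\frac1{25\epsilon}\Big\rfloor .$$

*There are a norm on $\mathbb R^d$, with $d$ polynomial in $\kappa$ and $1/\epsilon$, and a finite family of functions satisfying (1) with $L/\mu=\kappa$, such that the following holds. For every randomized method making fewer than $m$ calls to a local oracle, there is a member $f$ of the family on which the output $\hat x$ satisfies*

$$f(\hat x)-\min f\ge\epsilon\,(f(0)-\min f)$$

*with probability at least $9/10$. The method may know the norm and the family, and may query anywhere in $\mathbb R^d$.*

We hide the chain quadratic of Nesterov (2004) along an unknown path in a tree. Its curvatures range from about $1/K$ to $K$, so its Euclidean condition number is about $K^2$. Off the path we use the intermediate curvature $1$. Two paths in a tree separate only once, and this keeps all the Hessians in the family within a factor $O(K)$ of each other. Flat regions hide the unexplored links, a device also used by Woodworth and Srebro (2016).

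**Construction.** Put $K=\kappa/80\ge2$, so that $e^{-2m/K}\ge25\epsilon$. Let $\eta>0$ be small. We write $O^*(\eta)$ for a quantity bounded in absolute value by $C\eta(Km)^C$, with $C$ absolute. Every requirement on $\eta$ below holds for some $\eta=\epsilon/\mathrm{poly}(K,m)$.

Take the complete tree of depth $m$ in which every internal node has $\lceil\eta^{-5}\rceil$ children. Assign unit vectors $e_v\in\mathbb R^d$ to its nodes so that $|\langle e_v,e_w\rangle|\le\eta^5$ for $v\ne w$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d=O(\eta^{-10}m\log(1/\eta))$. Gershgorin's theorem, applied to the Gram matrix, gives

$$\sum_{v\in S}\langle e_v,h\rangle^2\le(1+|S|\eta^5)\,|h|^2 \tag{7}$$

for every set $S$ of nodes and every $h$.

For a root-to-leaf path $\pi=(\pi_0,\dots,\pi_m)$, write $h_t^\pi=\langle e_{\pi_t},h\rangle$. We omit $\pi$ when it is fixed. The norm is defined by

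$$\|h\|^2=|h|^2+K\max_\pi\sum_{t=1}^m(h^\pi_{t-1}-h^\pi_t)^2 .$$

For a fixed path and a point $x$, put

$$s=\sqrt{1+|x|^2},\qquad \alpha_t=\sqrt K(x_{t-1}-x_t),\qquad \beta_t=x_{t-1}+x_t,\qquad w_t=\sqrt{\alpha_t^2+\beta_t^2}.$$

The family consists of the functions

$$f_\pi(x)=\Big(2+\frac1{2K}\Big)|x|^2-x_0+\sum_{t=1}^m\psi_t(x),\qquad \psi_t=\tfrac12(w_t-\eta^2s)_+^2-(|\beta_t|-\eta s)_+^2 .$$

The next two lemmas are proved in Appendix B.

**Lemma 7 (Conditioning).** *For all $\pi$, $x$ and $h$,*

$$\max\Big\{\frac{\|h\|^2}{16K},\ \ \frac{3|h|^2}{8K}+h_0^2\Big\}\le D_{f_\pi}(x+h,x)\le5\|h\|^2 .$$

*In particular, (1) holds with $L=10$ and $\mu=1/(8K)$.*

**Lemma 8 (The last node is needed).** *If $|x_m|\le\eta s$, then $f_\pi(x)-\min f_\pi\ge\epsilon\,(f_\pi(0)-\min f_\pi)$.*

*Proof of Theorem 6.* Fix the random seed of the method, and choose $\pi$ uniformly. We may assume that there are exactly $m-1$ queries $x^{(1)},\dots,x^{(m-1)}$. Call the output $x^{(m)}$.

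Consider a simulated run in which query $r$ is answered using $f_\pi$ with $\psi_{r+1},\dots,\psi_m$ deleted. That function depends only on $\pi_0,\dots,\pi_r$. Hence, in this run, $x^{(r)}$ depends only on $\pi_0,\dots,\pi_{r-1}$.

Given these nodes, each $\pi_t$ with $t\ge r$ is uniform over at least $\eta^{-5}$ nodes. By (7), the conditional mean of $(x_t^{(r)})^2$ is at most $2\eta^5|x^{(r)}|^2$. Markov's inequality and a union bound show that, with probability at least $1-18Km^2\eta\ge9/10$,

$$|x_t^{(r)}|\le\frac{\eta^2}{3\sqrt K}\,s(x^{(r)})\qquad\text{for all }1\le r\le t\le m. \tag{8}$$

Suppose (8) holds and $t>r$. At $x^{(r)}$ we then have

$$\beta_t^2\le w_t^2\le\frac{4K+4}{9K}\,\eta^4s^2<\eta^4s^2 .$$

So every deleted term vanishes near the query point. By locality and induction on $r$, the simulated run coincides with the true run on $f_\pi$. Its output satisfies the hypothesis of Lemma 8, by (8) with $r=t=m$.

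Averaging over the seed gives one path on which the method fails with probability at least $9/10$. Lemma 7 shows that $L/\mu=80K=\kappa$. ∎

**Corollary 9 (Separation of the oracles).** *Let $\kappa\ge160$ and $\epsilon\le10^{-4}$. In the worst case over norms, a method with local oracles for the terms needs $\Omega(n+\kappa\log(1/\epsilon))$ expected calls to reach expected error $\epsilon\Delta$.*

*Proof.* Use Theorem 6 with accuracy $3\epsilon$, and let every term equal $f_\pi$. Suppose a method uses at most $m/3$ expected calls. By Markov's inequality, with probability at least $1/3$ it uses fewer than $m$ calls and has error below $3\epsilon\Delta$. Stopping it before its $m$th call contradicts the theorem.

For the term $n$, take $f_i(x)=x^2/2$ on $\mathbb R$, and add $\pm x$ to one random term. The sign stays unknown until that term is queried. ∎

Steepest descent needs $O(\kappa\log(1/\epsilon))$ full gradients, so Corollary 9 is tight for each fixed $n$. We do not determine the joint dependence on $n$ and $\kappa$ for gradient methods, which lies between $n+\kappa$ and $n+\sqrt n\,\kappa$ up to logarithms. The hard norm is built for the purpose, and we do not claim the same bound for $\ell_p$ norms.

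Theorem 6 also shows that Proposition 2(b) is sharp. Take $\epsilon=1/75$, and suppose the functions $f_\pi$ share a condition number $\kappa_2$ in some Euclidean norm. Nesterov's method in that norm succeeds with $O(\sqrt{\kappa_2})$ gradients, so $\kappa_2=\Omega(\kappa^2)$. Corollary 5 therefore does not follow from the Point-SAGA bound under any choice of preconditioner.

## 4 Implementation

Our results concern oracle complexity, and we report no experiments. Three points matter when the method is run.

**Finite proximal parameters.** For $\lambda>0$, define

$$\tilde f_i(v)=\min_w\Big\{f_i(w)+\frac{|v-w|^2}{2\lambda}\Big\}+\frac\lambda2|v|^2 .$$

Each of $\nabla\tilde f_i$ and $\nabla\tilde f_i^*$ is computed exactly by one ordinary proximal call to $f_i$. The functions $\tilde f_i$ satisfy (1) in a common norm with the same $\kappa$. Running Algorithm 1 on them adds an error that tends to zero with $\lambda$, while the number of calls does not depend on $\lambda$. Appendix A gives the formulas and the proof.

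**Step size.** The value of $\kappa$ need not be known. With $y_i=\nabla f_i(x)$, the quantity

$$G(x)=\Big\langle\bar y,\ x-\frac1n\sum_i\nabla f_i^*(y_i-\bar y)\Big\rangle$$

takes $2n$ calls to compute. Given a target error $\delta\le\Delta/2$, try $\kappa_r=4^rn$ for $r=0,1,\dots$. Trial $r$ runs Algorithm 1 from $x^0$, with $\gamma=1/(3\sqrt{n\kappa_r})$, for

$$\big\lceil7\cdot2^r\log\big(16\kappa_r^{3/2}G(x^0)/\delta\big)\big\rceil$$

epochs. Stop at the first output with $G\le\delta$.

**Proposition 10 (No tuning).** *This procedure returns a point with error at most $\delta$, using $O\big((n+\sqrt{n\kappa})\log((n+\kappa)\Delta/\delta)\big)$ expected calls.*

The proof is in Appendix B.

**Unequal constants.** Suppose $f_i$ has constants $L_i\ge\mu_i>0$, with means $\bar L$ and $\bar\mu$, and put $\omega_i=\mu_i/\bar\mu$. Make three changes:

- Replace $g_i+p$ by $g_i+\omega_ip$ throughout, and set $\bar z=\frac1n\sum_i\omega_iz_i$.
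- Draw the index for $a^t$ with probabilities $\omega_j/n$.
- Draw the index for $b^t$ with probabilities $L_j/(n\bar L)$, and multiply $b^t$ by $\bar L/L_j$.

Then $H$ is $1/\bar\mu$-smooth, and the expectations in Table 2 are unchanged. Lemma 3 holds with $\bar L$ and $\bar\mu$ in place of $L$ and $\mu$. The proof of Theorem 4 then applies with $\kappa=\bar L/\bar\mu$.

## References

J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM Journal on Optimization*, 2018.

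A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Mathematical Programming*, 2024.

R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

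G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.

L. Lei and M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS*, 2017.

C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

B. O'Donoghue and C. J. Maddison. Hamiltonian descent for composite objectives. *NeurIPS*, 2019.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016. arXiv:1605.08003.

## A Proximal operators

**Formulas.** Let $w=\mathrm{prox}_i^\lambda(v)$ and $y=(v-w)/\lambda=\nabla f_i(w)$. Then $\nabla\tilde f_i(v)=y+\lambda v$.

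To invert this map, put $\Lambda=\lambda+1/\lambda$. Since $v=w+\lambda y$, the equation $g=y+\lambda v$ reads $g/\lambda=w+\Lambda y$. Hence

$$w=\mathrm{prox}_i^\Lambda(g/\lambda),\qquad y=\frac{g/\lambda-w}{\Lambda},\qquad \nabla\tilde f_i^*(g)=w+\lambda y .$$

**Condition number.** Add $\frac\lambda2|\cdot|^2$ to functions satisfying (1). The results are $1$-smooth and $1/\kappa$-strongly convex in the norm $(L\|\cdot\|^2+\lambda|\cdot|^2)^{1/2}$. Conjugation also preserves $\kappa$, by Proposition 1. The claim follows because

$$\tilde f_i=\big(f_i^*+\tfrac\lambda2|\cdot|^2\big)^*+\tfrac\lambda2|\cdot|^2 .$$

**Error.** Linearizing $f_i$ at $v$ gives the lower bound below, and taking $w=v$ gives the upper bound:

$$f_i(v)-\tfrac\lambda2|\nabla f_i(v)|^2\le\tilde f_i(v)\le f_i(v)+\tfrac\lambda2|v|^2 .$$

Write $e(v)=f(v)-f(x^*)$. By Proposition 1 and equivalence of norms, $\frac1{2n}\sum_i|\nabla f_i(v)|^2\le C(1+e(v))$, where $C$ depends only on the instance. For $C\lambda<1$, it follows that

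$$f(x^*)-C\lambda\le\min\tilde f\le f(x^*)+\tfrac\lambda2|x^*|^2,$$

$$(1-C\lambda)\,e(v)\le\tilde f(v)-\min\tilde f+\lambda\big(C+\tfrac12|x^*|^2\big).$$

The first line shows that the initial error for $\tilde f$ tends to $\Delta$ as $\lambda\to0$. The second transfers the final error from $\tilde f$ to $f$. So for any fixed number of epochs and all sufficiently small $\lambda$, Corollary 5 holds for $f$ with its right side doubled.

## B Proofs

**Proof of Proposition 1.** Since $\phi$ is differentiable and strongly convex, $\nabla\phi$ is a bijection with inverse $\nabla\phi^*$. The identity follows from $\phi(x)+\phi^*(\nabla\phi(x))=\langle\nabla\phi(x),x\rangle$.

For $y=\nabla\phi(u)$, the conjugate of $h\mapsto D_\phi(u+h,u)$ is $b\mapsto D_{\phi^*}(y+b,y)$. The conjugate of $\frac c2\|\cdot\|^2$ is $\frac1{2c}\|\cdot\|_*^2$. Conjugating (1) reverses its inequalities and gives the bounds. ∎

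**Proof of Proposition 2.** For $C^2$ terms, (1) is equivalent to $\mu\|h\|^2\le h^\top\nabla^2f_i(x)h\le L\|h\|^2$, which implies (2). Conversely, under (2), take $\|h\|^2=\sup_{i,x}h^\top\nabla^2f_i(x)h$, with $L=1$ and $\mu=1/\kappa$.

For (b), we may assume that some function satisfies (1). Mollify it, and let $A$ be its Hessian at any point. Then $\mu\|h\|^2\le h^\top Ah\le L\|h\|^2$. Every $\phi$ satisfying (1) therefore has

$$\frac1{2\kappa}h^\top Ah\le D_\phi(u+h,u)\le\frac\kappa2h^\top Ah .\qquad∎$$

**Proof of Lemma 7.** The function $f_\pi$ has a locally Lipschitz gradient. It is $C^2$ outside the null sets $\{w_t=\eta^2s\}$ and $\{|\beta_t|=\eta s\}$. By mollification, it suffices to bound its Hessian outside these sets.

*One link.* Let $w=|Wx|$ for a linear map $W$, and consider $\frac12(w-\delta s)_+^2$ with $0<\delta\le1$. Its Hessian is zero where $w<\delta s$. Where $w>\delta s$, it equals

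$$\nabla w\nabla w^\top+(w-\delta s)\nabla^2w+R,$$

$$R=-\delta(\nabla w\nabla s^\top+\nabla s\nabla w^\top)+\delta^2\nabla s\nabla s^\top-\delta(w-\delta s)\nabla^2s .$$

We have $|\nabla s|\le1$, $0\preceq\nabla^2s\preceq I/s$ and $w\le\|W\|_{\rm op}s$. Hence $\|R\|_{\rm op}\le3\delta\|W\|_{\rm op}+\delta^2$.

Also $\nabla w\nabla w^\top+w\nabla^2w=W^\top W$, with both summands positive semidefinite. So, apart from $R$, the Hessian lies between $(1-\delta s/w)W^\top W$ and $W^\top W$.

Fix a direction $h$, and put $A_t=K(h_{t-1}-h_t)^2$ and $B_t=(h_{t-1}+h_t)^2$. Apply the bounds above to the two parts of $\psi_t$, ignoring errors of size $O^*(\eta)|h|^2$.

- If $|\beta_t|<\eta s$, the negative part is absent, and $h^\top\nabla^2\psi_th\ge0$.
- If $|\beta_t|>\eta s$, then $\eta^2s/w_t\le\eta$, and $h^\top\nabla^2\psi_th\ge(1-\eta)(A_t+B_t)-2B_t$.

In both cases,

$$\min\{A_t,B_t\}-B_t-O^*(\eta)|h|^2\le h^\top\nabla^2\psi_t\,h\le A_t+B_t+O^*(\eta)|h|^2. \tag{9}$$

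*Smoothness.* By (7), $\sum_tB_t\le4\sum_th_t^2\le5|h|^2$. Therefore

$$h^\top\nabla^2f_\pi h\le\big(9+1/K+O^*(\eta)\big)|h|^2+\sum_tA_t\le10\|h\|^2 .$$

*Strong convexity.* We use the identity

$$4\sum_{t=0}^mh_t^2=2h_0^2+2h_m^2+\sum_{t=1}^m(A_t/K+B_t). \tag{10}$$

Let $\pi'$ attain the maximum in the definition of $\|h\|$, and write $h'_t=h_t^{\pi'}$. Let $\sigma$ be the last depth at which $\pi'$ agrees with $\pi$. Put

$$U=\sum_{t>\sigma}(h_t')^2,\qquad V=\sum_{t=1}^m\big(A_t/K+\min\{A_t,B_t\}\big).$$

The nodes $\pi'_t$ with $t>\sigma$ do not lie on $\pi$. So (7) gives $|h|^2\ge\sum_th_t^2+U-O^*(\eta)|h|^2$. Combine this with (9) and (10), and absorb the errors in the term $|h|^2/K$:

$$h^\top\nabla^2f_\pi h\ge\frac3{4K}|h|^2+4U+2h_0^2+2h_m^2+V. \tag{11}$$

This already gives the second lower bound in the lemma.

For the first, we control the coordinate at which the paths separate. Two applications of the AM–GM inequality give

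$$2|h_{t-1}^2-h_t^2|=2\sqrt{A_tB_t/K}\le\min\Big\{\frac{A_t}K+B_t,\ A_t+\frac{B_t}K\Big\}\le\frac{A_t}K+\min\{A_t,B_t\}+\frac{B_t}K .$$

Summing over $t>\sigma$ yields $2h_\sigma^2\le2h_m^2+V+5|h|^2/K$.

Now consider $\sum_t(h'_{t-1}-h'_t)^2$. The links shared with $\pi$ contribute at most $\sum_tA_t/K\le V$. The other links contribute at most $2h_\sigma^2+4U$. Hence, by (11),

$$\frac{\|h\|^2}K\le\frac{6|h|^2}K+2V+2h_m^2+4U\le8\,h^\top\nabla^2f_\pi h .\qquad∎$$

**Proof of Lemma 8.** We have $f_\pi(0)=0$ and $\nabla f_\pi(0)=-e_{\pi_0}$. Lemma 7 gives

$$f_\pi(x)\ge-x_0+x_0^2+\frac{3|x|^2}{8K}\ge-\frac14+\frac{3|x|^2}{8K}.$$

So $f_\pi(0)-\min f_\pi\le1/4$. If $f_\pi(x)>0$, the claim is immediate. Otherwise $|x|^2\le K$, which we now assume.

*Reduction to a chain.* For $\xi\in\mathbb R^{m+1}$, define

$$Q(\xi)=\frac{|\xi|^2}{2K}+\xi_0^2+\xi_m^2+\frac{K+1}2\sum_{t=1}^m(\xi_{t-1}-\xi_t)^2-\xi_0 .$$

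At every point, $\psi_t=\frac12(\alpha_t^2-\beta_t^2)+O^*(\eta)s^2$. Together with (10), this gives

$$f_\pi(x)=Q(x_0,\dots,x_m)+\Big(2+\frac1{2K}\Big)\Big(|x|^2-\sum_tx_t^2\Big)+O^*(\eta)s^2. \tag{12}$$

From now on let $\xi$ be the minimizer of $Q$. Since $Q(\xi)\le0$, we have $|\xi|^2\le K/2$. Evaluating (12) at $\sum_t\xi_te_{\pi_t}$ shows that $\min f_\pi\le Q(\xi)+O^*(\eta)$.

On the other hand, $Q(x_0,\dots,x_m)\ge Q(\xi)+(x_m-\xi_m)^2$. Using (7), (12) and $|x_m|\le\eta s$, we obtain

$$f_\pi(x)-\min f_\pi\ge\xi_m^2-O^*(\eta). \tag{13}$$

*The last coordinate.* Put $c_t=(K+1)(\xi_{t-1}-\xi_t)$ for $1\le t\le m$, and $c_{m+1}=2\xi_m$. The equations $\nabla Q(\xi)=0$ give

$$c_t=c_{t+1}+\frac{\xi_t}K,\qquad \xi_{t-1}=\xi_t+\frac{c_t}{K+1}\qquad(1\le t\le m),$$

$$\Big(2+\frac1K\Big)\xi_0+c_1=1 .$$

By the recurrences, every $\xi_t$ and $c_t$ is a positive multiple of $\xi_m$. The last equation then forces $\xi_m>0$.

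Let $S_t=\max\{\xi_t,c_{t+1}\}$. Then $S_m=2\xi_m$ and $S_{t-1}\le(1+1/K)S_t$. Hence

$$1\le4S_0\le8e^{m/K}\xi_m,\qquad\text{so}\qquad \xi_m^2\ge\frac{e^{-2m/K}}{64}\ge\frac{25\epsilon}{64}.$$

For our choice of $\eta$, the right side of (13) is at least $\epsilon/4$. This is at least $\epsilon\,(f_\pi(0)-\min f_\pi)$. ∎

**Proof of Proposition 10.** We first show that

$$f(x)-f(x^*)\le G(x)\le2\kappa\,(f(x)-f(x^*)). \tag{14}$$

Put $v_i=\nabla f_i^*(y_i-\bar y)$. The vectors $y_i-\bar y$ sum to zero. The Fenchel–Young inequality, followed by convexity of $f_i^*$, therefore gives

$$-f(x^*)\le\frac1n\sum_if_i^*(y_i-\bar y)\le\frac1n\sum_i\big[f_i^*(y_i)-\langle\bar y,v_i\rangle\big]=G(x)-f(x).$$

For the upper bound, Proposition 1 gives

$$\langle\bar y,x-v_i\rangle=D_{f_i^*}(y_i,y_i-\bar y)+D_{f_i^*}(y_i-\bar y,y_i)\le\frac{\|\bar y\|_*^2}\mu\le2\kappa\,(f(x)-f(x^*)).$$

This proves (14), so any returned point has error at most $\delta$.

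In trial $r$ we have $n\gamma/2=2^{-r}/6$, and $\log(1+2^{-r}/6)\ge2^{-r}/7$. If $\kappa_r\ge\kappa$, then Corollary 5 and (14) show that the output has $E[G]\le\delta/4$. Such a trial fails with probability at most $1/4$.

Let $r_0$ be the first index with $\kappa_{r_0}\ge\kappa$, so that $2^{r_0}n\le n+2\sqrt{n\kappa}$. Trial $r$ costs $O\big(2^rn\log(\kappa_r\kappa\Delta/\delta)\big)$ expected calls, and trial $r_0+l$ is reached with probability at most $4^{-l}$. Summing over the trials gives the stated bound. ∎
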